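# Sharp Recovery Thresholds for Class-Based Optimal Transport with Sum-of-Norms Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when optimal transport with a sum-of-norms penalty recovers a hidden structure of $K$ paired classes. For classes of radius $\omega$, Rahbar et al. proved recovery under a separation of order $K^{3/2}\omega$. We show that the worst-case threshold is exactly $(\sqrt2K+4)\omega$ for every $K\ge3$. For Gaussian classes, we give a finite-sample guarantee under a weaker condition than theirs, and we locate an asymptotic phase transition that depends on the full configuration of the centers. For a translated mixture with a fixed number of classes in fixed dimension, the transition coincides with the information-theoretic cutoff for exact clustering. We also treat unequal classes, and give a guarantee for the nuclear-norm penalty that does not depend on $K$.

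## 1 Introduction

Optimal transport (OT) is often applied to two datasets that share a class structure, as in domain adaptation. The plan should then reveal the classes and their pairing. Rahbar et al. (2023) proposed to achieve this with a sum-of-norms (SON) penalty on the rows and columns of the plan.

Their main theorem is stated in terms of the distances between source and target centers. Let $d$ be the largest such distance between paired classes, $D$ the smallest between unpaired classes, and $E$ the largest overall. With $n$ samples per domain, they prove recovery when

$$D-d-2\omega\ \gtrsim\ K^{3/2}\omega \tag{1.1}$$

for classes of radius $\omega$ under the distance cost, and when

$$D^2-d^2\ \gtrsim\ K^{3/2}\omega\sqrt{(E+\omega)^2+1}\,\log(nK) \tag{1.2}$$

for Gaussian classes of variance $\omega^2$ under the squared distance. They give no converse.

This paper finds the separation that the same program actually needs. The penalty must be strong enough to flatten the plan inside each class pair, and weak enough not to push mass between classes. We bound both effects from above and from below.

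**Summary of contributions:**

i. Theorem 3.1 replaces (1.1) by $D-d>(\sqrt2K+4)\omega$ and shows that both constants are optimal. It also weakens (1.2).

ii. Theorem 3.2 and Corollary 3.3 locate the Gaussian phase transition, including its leading constants.

iii. Theorem 3.4 gives sufficient conditions and necessary conditions for an arbitrary cost matrix.

iv. Appendix D extends the ball guarantee to unequal sizes, unequal masses and kernels. It also shows that $D-d>7\omega$ suffices for the nuclear-norm penalty.

### 1.1 Relation to Literature

**Regularized OT:** The closest work is Rahbar et al. (2023). The program, the ideal plan, the margin over cycles and the linearization of the penalty across classes all come from there. Maunu (2025) proves recovery of the same plan with a nuclear-norm penalty, assuming that each source point is equidistant from all targets in its class. Theorem D.2 removes this assumption. Samberg et al. (2026) bound the distance of a Laplacian-regularized plan from a block-constant one, when the classes are the connected components of given graphs.

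**Convex clustering:** The penalty on both rows and columns is that of convex biclustering (Chi et al., 2017). Identity (A.1) below is the primal form of the usual pairwise-difference certificate for SON clustering (Panahi et al., 2017). Our seminorm $\varphi$ is a two-sided analogue of the fusion threshold studied, also for general measures, by Dunlap and Mourrat (2021). We control it with the mixed-norm inequality of Littlewood (1930). The correction of off-diagonal blocks in Appendix C is inspired by the rank-one certificates for the $k$-means relaxation (Iguchi et al., 2017). For the cutoff for exact clustering of a Gaussian mixture, see Chen and Yang (2021).

## 2 Problem Formulation and the SON Program

### 2.1 Class Structure

Let $K,m\ge2$ and $n=Km$. The source points $y_1,\dots,y_n$ are divided into classes $S_1,\dots,S_K$ of $m$ consecutive indices. The target points $z_1,\dots,z_n$ are divided in the same way into $T_1,\dots,T_K$, and $S_\alpha$ is paired with $T_\alpha$. We write $i\sim j$ when two indices have the same class label. The classes have centers $\theta^s_\alpha$ and $\theta^t_\alpha$, and

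$$d=\max_\alpha\operatorname{dist}(\theta^s_\alpha,\theta^t_\alpha),\qquad D=\min_{\alpha\ne\beta}\operatorname{dist}(\theta^s_\alpha,\theta^t_\beta).$$

We consider two models, each with a parameter $\omega>0$.

- **Ball model.** The points lie in a metric space, each within distance $\omega$ of its center. The cost is $C_{ij}=\operatorname{dist}(y_i,z_j)$.
- **Gaussian model.** For $i\in S_\alpha$ and $j\in T_\beta$, we have $y_i=\theta^s_\alpha+\omega\xi_i$ and $z_j=\theta^t_\beta+\omega\zeta_j$, with independent $\xi_i,\zeta_j\sim N(0,I_p)$. The cost is $C_{ij}=\|y_i-z_j\|^2$.

For an array $(a_{\alpha\beta})_{\alpha\ne\beta}$, define the minimum cycle mean

$$\operatorname{cyc}(a)=\min\frac1k\sum_{l=1}^k a_{\alpha_l\alpha_{l+1}},$$

where the minimum runs over simple cycles $\alpha_1\to\dots\to\alpha_k\to\alpha_{k+1}=\alpha_1$ with $k\ge2$. Adding a term of the form $v_\beta-v_\alpha$ to $a_{\alpha\beta}$ does not change it.

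### 2.2 The Regularized Program

Over nonnegative $n\times n$ matrices $X$ with all row and column sums $1/n$, we minimize

$$\sum_{i,j}C_{ij}X_{ij}+\lambda\Big(\sum_{i,i'}\|X_{i\cdot}-X_{i'\cdot}\|+\sum_{j,j'}\|X_{\cdot j}-X_{\cdot j'}\|\Big). \tag{2.1}$$

The norms are Euclidean and the sums run over ordered pairs. This is the program of Rahbar et al. with unit kernels, so it uses no labels. Throughout, $\tau=\lambda\sqrt m$.

**Definition 2.1.** The *ideal plan* is $X^\star_{ij}=\mathbf 1\{i\sim j\}/(nm)$. The program *recovers* the classes if $X^\star$ is its unique minimizer for some $\lambda>0$. It *fails* if $X^\star$ is not a minimizer for any $\lambda\ge0$.

## 3 Main Theoretical Results

**Geometric threshold:** We first state the counterparts of (1.1) and (1.2).

**Theorem 3.1.**

1. *In the ball model, the program recovers the classes if*
$$D-d>(\sqrt2K+4)\,\omega. \tag{3.1}$$
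*Every $\tau$ with $\omega/2<\tau<(D-d-4\omega)/(2\sqrt2K)$ works.*

2. *Let $K\ge3$, let $m$ be even, and let $2\omega\le D<(\sqrt2K+4)\omega$. There is a ball model with these parameters and $d=0$ on which the program fails. If $D<\big(\sqrt2K+2+2\cos\frac{\pi}{K-1}\big)\omega$, there is one in the Euclidean plane.*

3. *There is a universal constant $c$ such that, in the Gaussian model, the program recovers the classes with probability at least $1-n^{-10}$ if*
$$D^2-d^2\ge c\Big[\omega D\sqrt{\log n}+\omega^2\sqrt p\,\Big(K+\frac{K\log n}{m^{1/4}}+\sqrt{\log n}\Big)\Big]. \tag{3.2}$$

*Proof.* See Appendix B. ∎

Thus (3.1) is the exact worst-case threshold over metric spaces, and it is exact up to an additive $O(\omega/K^2)$ in the plane. In terms of $r=(D-d-2\omega)/\omega$, the guaranteed number of resolvable classes rises from order $r^{2/3}$ to every $K<(r-2)/\sqrt2$.

Condition (1.2) does not track the dimension. For fixed $p$, it implies (3.2) up to the constant. In (3.2), the scale $E$ is absent and $K$ no longer multiplies any distance between centers.

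**Phase transition:** For large samples, the Gaussian threshold can be found for each configuration of centers. Put

$$a_{\alpha\beta}=\|\theta^s_\alpha-\theta^t_\beta\|^2-\|\theta^s_\alpha-\theta^t_\alpha\|^2,\qquad \ell_{\alpha\beta}=\max\{\|\theta^s_\alpha-\theta^s_\beta\|,\ \|\theta^t_\alpha-\theta^t_\beta\|\},$$

and $\Gamma(x)=\operatorname{cyc}(a-x\ell)$. Let $\ell_{\min}$ and $\ell_{\max}$ be the extremes of $\ell_{\alpha\beta}$ over $\alpha\ne\beta$. Define

$$\kappa_p=\sup_h\frac{4\sqrt2\ \mathbb E\big[\xi^{\top}\zeta\; h(\xi,\zeta)\big]}{\mathbb E\|h(\xi,\cdot)-h(\xi',\cdot)\|_{L^2}+\mathbb E\|h(\cdot,\zeta)-h(\cdot,\zeta')\|_{L^2}}.$$

Here $\xi,\xi',\zeta,\zeta'$ are independent $N(0,I_p)$ vectors, $L^2$ refers to the same law, and $h$ is nonconstant and square integrable. Lemma C.1 shows that $2\sqrt p\le\kappa_p\le5\sqrt p$, and that $\kappa_p/\sqrt p\to2$ as $p\to\infty$.

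**Theorem 3.2.** *In the Gaussian model, let $m\to\infty$ with $K=m^{o(1)}$ and $\ell_{\max}/\ell_{\min}=m^{o(1)}$. The dimension may vary arbitrarily. Fix $\varepsilon\in(0,1)$ and put $b=\omega\sqrt{8\log m}$. For a universal constant $c$, the following hold with probability tending to one.*

1. *The program recovers the classes if $\ \Gamma((1+\varepsilon)b)\ge\omega^2\big[(1+\varepsilon)\kappa_pK+c\sqrt p\log(K/\varepsilon)\big]$.*
2. *The program fails if $\ \Gamma((1-\varepsilon)b)\le(1-\varepsilon)\,\omega^2\kappa_p(K-1)$.*

**Corollary 3.3.** *Suppose in addition that $\theta^t_\alpha=\theta^s_\alpha+v$ for an arbitrary vector $v$, and that $K\to\infty$ or $p=o(\log^2m)$. Let*

$$\ell_*=\omega\Big(\sqrt{2\log m}+\sqrt{2\log m+\kappa_pK}\Big).$$

*With probability tending to one, the program recovers the classes if $\ell_{\min}\ge(1+\varepsilon)\ell_*$, and fails if $\ell_{\min}\le(1-\varepsilon)\ell_*$.*

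*Proof.* Both statements are proved in Appendix C. ∎

For $v=0$, condition (1.2) requires a separation of order at least $\omega K^{3/2}\log n$. The correct order in fixed dimension is $\omega\sqrt{K+\log n}$. For fixed $K$ and $p$, we get $\ell_*^2\sim8\omega^2\log n$, which is the cutoff for exactly clustering one mixture by any method (Chen and Yang, 2021).

**Deterministic guarantee:** We now allow an arbitrary cost matrix. Give every index weight $1/m$, so that

$$(u,v)=\frac1m\sum_ku_kv_k,\quad |u|=(u,u)^{1/2},\quad \langle A,H\rangle=\frac1{m^2}\sum_{i,j}A_{ij}H_{ij},\quad \|A\|_q^q=\frac1{m^2}\sum_{i,j}|A_{ij}|^q.$$

Let $\Pi$ be the orthogonal projection that subtracts the mean within each class, and put $A^\circ=\Pi A\Pi$. Define $\Omega=\Omega_r+\Omega_c$ and $\varphi$ by

$$\Omega_r(H)=\frac1{m^2}\sum_{i\sim i'}|H_{i\cdot}-H_{i'\cdot}|,\qquad \Omega_c(H)=\Omega_r(H^\top),\qquad \varphi(A)=\sup_{\Omega(H)\le1}\langle A^\circ,H\rangle.$$

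These definitions also apply to an $m\times m$ matrix, viewed as a single class. Write $A^\alpha$ for the block $S_\alpha\times T_\alpha$ of $A$, and set $\varphi_*=\max_\alpha\varphi(C^\alpha)$.

Let $\bar A_{i\beta}$, $\bar A_{\alpha j}$ and $\bar A_{\alpha\beta}$ be the means of $A$ over $\{i\}\times T_\beta$, $S_\alpha\times\{j\}$ and $S_\alpha\times T_\beta$. The *reduced cost* is

$$M_{ij}=C_{ij}-\bar C_{i\alpha}-\bar C_{\beta j}+\bar C_{\beta\beta}\qquad(i\in S_\alpha,\ j\in T_\beta).$$

We use three margins. Each applies $\operatorname{cyc}$ to a statistic of the off-diagonal blocks:

- $\delta$ uses the block means of $M$. This is the cyclical monotonicity margin of Rahbar et al.
- $\delta_+$ uses the smallest row or column mean in each block of $M$.
- $\delta_-(A)$ uses the smallest entry in each block of $M+A^\circ$.

**Theorem 3.4.**

1. *Let $A$ be any matrix that vanishes on the diagonal blocks. Then $X^\star$ is the unique minimizer of (2.1) if*
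$$\varphi_*+\varphi(A)<\tau<\frac{\delta_-(A)}{2\sqrt2K}.$$
2. *If $X^\star$ is a minimizer of (2.1), then*
$$\varphi_*\le\tau\le\min\Big\{\frac{\delta}{2\sqrt2K},\ \frac{\delta_+}{2\sqrt2(K-1)}\Big\}.$$

*Proof.* See Appendix A. ∎

The certificate of Rahbar et al. cancels the fluctuations of an entire row of $C$, across all $K$ blocks, and this costs a factor $\sqrt K$. In contrast, $\varphi_*$ involves only the centered diagonal blocks. The other blocks are handled by the nonnegativity of the plan, with $A$ correcting their exceptional entries.

## 4 Conclusion

The cost margin needed by SON-regularized OT grows linearly in the number of classes. We found the exact worst-case threshold for balls and the phase transition for Gaussians. The converses concern exact optimality of the ideal plan, and do not exclude recovering the classes by rounding another plan. For bounded $K$ and $p\gtrsim\log^2m$, Theorem 3.2 determines the term of order $\sqrt p$ only up to a constant factor.

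## A Proof of Theorem 3.4

If $G$ and $H$ are $m\times m$ matrices with average rows $\bar g$ and $\bar h$, direct expansion gives

$$\langle G,H\rangle=(\bar g,\bar h)+\frac1{2m^2}\sum_{i,i'}(G_{i\cdot}-G_{i'\cdot},\,H_{i\cdot}-H_{i'\cdot}). \tag{A.1}$$

**Lemma A.1.**

(a) *We have $\Omega(H^\circ)\le\Omega(H)$ and $|\langle A^\circ,H\rangle|\le\frac12\|A\|_4\,\Omega(H)$. Hence $\varphi$ is a seminorm and $\varphi(A)\le\frac12\|A\|_4$.*

(b) *For a single class, suppose that at most a fraction $\vartheta$ of the ordered pairs of rows of $A$ have $|A_{i\cdot}-A_{i'\cdot}|>\rho$, and likewise for columns. Then*
$$\frac{\|A^\circ\|_2}{2\sqrt2}\le\varphi(A)\le\frac\rho4+\vartheta^{1/8}\|A\|_8.$$

*For a single class, the statements and proofs remain valid with any probability measure in place of the uniform measure on the indices.*

*Proof.* (a) Put $G=H^\circ$. For $i\sim i'$ we have $G_{i\cdot}-G_{i'\cdot}=\Pi(H_{i\cdot}-H_{i'\cdot})$, and similarly for columns. This gives $\Omega(G)\le\Omega(H)$.

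Since $G_{i\cdot}=\frac1m\sum_{i'\sim i}(G_{i\cdot}-G_{i'\cdot})$, we have $\frac1m\sum_i|G_{i\cdot}|\le\Omega_r(G)$, and similarly for columns. Two applications of Hölder's inequality and one of Minkowski's give Littlewood's inequality:

$$\sum_{i,j}|G_{ij}|^{4/3}\le\sum_i\|G_{i\cdot}\|^{2/3}\Big(\sum_j|G_{ij}|\Big)^{2/3}\le\Big(\sum_i\|G_{i\cdot}\|\Big)^{2/3}\Big(\sum_j\|G_{\cdot j}\|\Big)^{2/3}.$$

After normalization, $\|G\|_{4/3}\le\sqrt{\Omega_r(G)\Omega_c(G)}\le\frac12\Omega(H)$. Now apply Hölder's inequality to $\langle A^\circ,H\rangle=\langle A,G\rangle$.

(b) For the lower bound, take $H=A^\circ$. Cauchy–Schwarz gives $\Omega(H)\le2\sqrt2\|H\|_2$.

For the upper bound, (a) lets us assume $H=H^\circ$. Apply (A.1) to $\langle A,H\rangle$, with $\bar h=0$. The pairs of rows within distance $\rho$ contribute at most $\frac\rho2\Omega_r(H)$. By symmetry, the other pairs contribute $\langle V,H\rangle$, where

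$$V_{i\cdot}=\frac1m\sum_{i'}(A_{i\cdot}-A_{i'\cdot})\,\mathbf 1\{|A_{i\cdot}-A_{i'\cdot}|>\rho\}.$$

Jensen's inequality and Cauchy–Schwarz give $\|V\|_4\le2\vartheta^{1/8}\|A\|_8$. By (a),

$$\langle A,H\rangle\le\tfrac\rho2\Omega_r(H)+\vartheta^{1/8}\|A\|_8\,\Omega(H).$$

Averaging this with the same bound for columns completes the proof. ∎

Write a plan as $X=X^\star+H/(nm)$. The feasible directions form the cone $\mathcal H$ of matrices that have zero row and column sums and are nonnegative off the diagonal blocks. For $H\in\mathcal H$, put

$$L(H)=\sum_{\alpha\ne\beta}\bar H_{\alpha\beta},\qquad \Phi(H)=\langle C,H\rangle+\tau\Omega(H)-2\sqrt2K\tau L(H).$$

**Lemma A.2.** *The plan $X^\star$ is a minimizer if and only if $\Phi\ge0$ on $\mathcal H$. It is the unique minimizer if $\Phi\ge\eta(\Omega+L)$ on $\mathcal H$ for some $\eta>0$.*

*Proof.* With $P=nmX$, the objective multiplied by $K$ is

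$$\langle C,P\rangle+\frac\tau{m^2}\Big(\sum_{i,i'}|P_{i\cdot}-P_{i'\cdot}|+\sum_{j,j'}|P_{\cdot j}-P_{\cdot j'}|\Big).$$

We compute its derivative at $P^\star=nmX^\star$ in the direction $H$. Pairs within a class give $\tau\Omega(H)$. For $i\in S_\alpha$ and $i'\in S_\beta$ with $\alpha\ne\beta$, the derivative of $|P_{i\cdot}-P_{i'\cdot}|$ is $(\mathbf 1_{T_\alpha}-\mathbf 1_{T_\beta},H_{i\cdot}-H_{i'\cdot})/\sqrt2$. These pairs together give

$$\frac{\sqrt2\tau}{m}\sum_\alpha\sum_{i\in S_\alpha}(K\mathbf 1_{T_\alpha}-\mathbf 1,\,H_{i\cdot})=-\sqrt2K\tau L(H).$$

Pairs of columns in different classes give the same amount. So the derivative is $\Phi(H)$, and convexity proves the first claim.

If $\Omega(H)=L(H)=0$, then $H$ is constant on blocks and vanishes off the diagonal blocks. Its row sums are zero, so $H=0$. This proves the second claim. ∎

### A.1 Sufficiency

The matrix $C-M$ is a function of $i$ plus a function of $j$. Hence, for $H\in\mathcal H$,

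$$\langle C,H\rangle=\langle M,H\rangle=\langle M+A^\circ,H\rangle-\langle A^\circ,H\rangle.$$

The diagonal blocks of $M+A^\circ$ are $(C^\alpha)^\circ$. They contribute at least $-\varphi_*\sum_\alpha\Omega(H^\alpha)\ge-\varphi_*\Omega(H)$.

The numbers $(\bar H_{\alpha\beta})_{\alpha\ne\beta}$ form a nonnegative circulation, which is a nonnegative combination of simple cycles. The off-diagonal blocks therefore contribute at least $\delta_-(A)L(H)$. Thus

$$\Phi(H)\ge\big(\tau-\varphi_*-\varphi(A)\big)\Omega(H)+\big(\delta_-(A)-2\sqrt2K\tau\big)L(H),$$

and Lemma A.2 applies.

### A.2 Necessity

We test $\Phi\ge0$ on three kinds of direction.

*Inside one block.* For any $m\times m$ matrix $G$, let $H$ equal $-G^\circ$ on the diagonal block $\alpha$ and zero elsewhere. This gives $\langle(C^\alpha)^\circ,G\rangle\le\tau\Omega(G)$, so $\varphi_*\le\tau$.

*Moving whole classes.* Take a cycle of length $k$ attaining $\delta$, and sum $\mathbf 1_{S_\alpha}(\mathbf 1_{T_\beta}-\mathbf 1_{T_\alpha})^\top$ over its edges $\alpha\to\beta$. The resulting $H$ has $\Omega(H)=0$, $L(H)=k$ and $\langle M,H\rangle=k\delta$. So $2\sqrt2K\tau\le\delta$.

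*Moving single points.* Take a cycle of length $k$ attaining $\delta_+$. For an edge $\alpha\to\beta$, the smallest mean in its block belongs to a row $i$ or to a column $j$. Assign to the edge, respectively, the matrix

$$\mathbf 1_{\{i\}}(\mathbf 1_{T_\beta}-\mathbf 1_{T_\alpha})^\top\qquad\text{or}\qquad(\mathbf 1_{S_\alpha}-\mathbf 1_{S_\beta})\mathbf 1_{\{j\}}^\top+\tfrac1m\big(\mathbf 1_{S_\beta}\mathbf 1_{T_\beta}^\top-\mathbf 1_{S_\alpha}\mathbf 1_{T_\alpha}^\top\big).$$

Both have zero row sums and column sums $\mathbf 1_{T_\beta}-\mathbf 1_{T_\alpha}$, so the sum over the cycle lies in $\mathcal H$. Each has $L=1/m$ and $\Omega\le2\sqrt2/m$. Its inner product with $M$ is the chosen mean divided by $m$, because the diagonal blocks of $M$ have zero row and column sums. By subadditivity of $\Omega$,

$$0\le\tfrac km\big(\delta_++2\sqrt2\tau-2\sqrt2K\tau\big).\qquad∎$$

## B Proof of Theorem 3.1

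### B.1 Recovery in the Ball Model

Off-diagonal costs are at least $D-2\omega$, and the blocks $G^\alpha=(d+2\omega)\mathbf 1\mathbf 1^\top-C^\alpha$ are nonnegative. The entries of $H\in\mathcal H$ sum to zero, so

$$\langle C,H\rangle\ge(D-d-4\omega)L(H)-\sum_\alpha\langle G^\alpha,H^\alpha\rangle.$$

Apply (A.1) to $G^\alpha$ and $H^\alpha$. The column sums of $H^\alpha$ are nonpositive, so $(\bar g,\bar h)\le0$. By the triangle inequality, two rows of $G^\alpha$ differ by at most $2\omega$ in each entry. Hence $\langle G^\alpha,H^\alpha\rangle\le\omega\Omega_r(H^\alpha)$.

The same bound holds with $\Omega_c$. Averaging the two and summing over $\alpha$ gives

$$\Phi(H)\ge\big(\tau-\tfrac\omega2\big)\Omega(H)+\big(D-d-4\omega-2\sqrt2K\tau\big)L(H).$$

Part 1 follows from Lemma A.2.

### B.2 Optimality of the Threshold

Take $\theta^s_\alpha=\theta^t_\alpha$ for all $\alpha$. Center class $K$ on a segment of length $2\omega$, far from the other classes. In each domain, put half of its points at each endpoint. Then $C^K=\omega(\mathbf 1\mathbf 1^\top-\sigma\sigma^\top)$ for a balanced sign vector $\sigma$. The matrix $H=-\sigma\sigma^\top$ has $\Omega(H)=2$ and $\langle(C^K)^\circ,H\rangle=\omega$, so $\varphi_*\ge\omega/2$. By Theorem 3.4, the program fails whenever $\delta<\sqrt2K\omega$.

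Space the other $k=K-1$ centers equally on a circle of length $kD$ with its geodesic metric. Put all source points of a class at distance $\omega$ from its center, toward the next center. Put all its target points at distance $\omega$ toward the previous center. The cost within a class is $2\omega$, and the cost to the next class is $D-2\omega$. Hence $\delta\le D-4\omega<\sqrt2K\omega$.

In the plane, use the same placement on a regular $k$-gon of side $D$ (a segment if $k=2$). The cost within a class becomes $2\omega\cos(\pi/k)$, so $\delta\le D-2\omega-2\omega\cos(\pi/k)$. This proves part 2.

### B.3 Recovery in the Gaussian Model

By scaling, assume $\omega=1$ here and in Appendix C. For $i\in S_\alpha$ and $j\in T_\beta$, put

$$r_{i\beta}=2\xi_i^\top(\theta^t_\alpha-\theta^t_\beta),\qquad r'_{\alpha j}=2\zeta_j^\top(\theta^s_\beta-\theta^s_\alpha),\qquad W_{ij}=-2\xi_i^\top\zeta_j.$$

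Expanding the square gives $C_{ij}=a_{\alpha\beta}+r_{i\beta}+r'_{\alpha j}+W_{ij}+f_i+f'_j$ for some $f,f'$. The first three terms vanish on the diagonal blocks. Therefore $\varphi(C^\alpha)=\varphi(W^\alpha)$, and

$$M_{ij}=a_{\alpha\beta}+r_{i\beta}+r'_{\alpha j}+W_{ij}+e_{ij},\qquad e_{ij}=-\bar W_{i\alpha}-\bar W_{\beta j}+\bar W_{\beta\beta}, \tag{B.1}$$

up to a term $v_\beta-v_\alpha$. We drop that term because it affects no margin.

The variables $r_{i\beta}$ and $r'_{\alpha j}$ are centered Gaussians with variance at most $4\ell_{\alpha\beta}^2$. Each $W_{ij}$ has the law of $2\|\zeta\|g$, where $g\sim N(0,1)$ is independent of $\zeta$. We claim that for a universal $c_1$, with probability at least $1-n^{-10}$ and for all indices,

$$|r_{i\beta}|,|r'_{\alpha j}|\le c_1\ell_{\alpha\beta}\sqrt{\log n},\qquad |W_{ij}|\le c_1\big(\sqrt{p\log n}+\log n\big),$$
$$\|W^\alpha\|_4\le c_1\sqrt p\,\big(1+m^{-1/4}\log n\big).$$

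The first two bounds follow from Gaussian tails and a union bound. For the third, split $W^\alpha$ into its $m$ cyclic diagonals, each of which has independent entries. Then $\|W^\alpha\|_4^4$ is an average of variables distributed as $Y^4$, where

$$Y=2\Big(\frac1m\sum_{k=1}^m\|\zeta_k\|^4g_k^4\Big)^{1/4}\le2\Big(\frac1m\sum_k\|\zeta_k\|^8\Big)^{1/8}\Big(\frac1m\sum_kg_k^8\Big)^{1/8}.$$

The two factors are independent $m^{-1/8}$-Lipschitz functions of standard Gaussian vectors, with means $O(\sqrt p)$ and $O(1)$. For $q\ge4$, Minkowski's inequality and Gaussian concentration give

$$\big(\mathbb E\|W^\alpha\|_4^q\big)^{1/q}\le(\mathbb EY^q)^{1/q}\lesssim\sqrt p\,(1+qm^{-1/4}).$$

Markov's inequality with $q=13\log n$ and a union bound prove the claim.

Now assume (3.2) with $c$ large. Since $D+d\le2D$, it implies $D-d\ge\frac c2\sqrt{\log n}$, and hence $D^2-d^2\ge\frac{c^2}4\log n$. For $\alpha\ne\beta$, let $x=\|\theta^s_\alpha-\theta^t_\beta\|\ge D$. Then $\ell_{\alpha\beta}\le x+d$, so

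$$a_{\alpha\beta}+r_{i\beta}+r'_{\alpha j}\ge(x+d)\big(x-d-2c_1\sqrt{\log n}\big)\ge\tfrac12(D^2-d^2).$$

Also $|W_{ij}+e_{ij}|\le4c_1(\sqrt{p\log n}+\log n)\le\frac14(D^2-d^2)$. Thus $\delta_-(0)\ge\frac14(D^2-d^2)$.

Choose $2\sqrt2K\tau=\frac18(D^2-d^2)$. Lemma A.1(a) and (3.2) give $\varphi_*<\tau$, so Theorem 3.4 applies with $A=0$. ∎

## C Proof of Theorem 3.2

We write "w.h.p." for "with probability tending to one". We use two elementary facts.

**(F1)** Take a function of at most four samples of one block, with bounded second moment also when indices coincide. Its average over all index tuples has variance $O(1/m)$, because tuples with no common sample are independent. Since $K^2=o(m)$, Chebyshev's inequality shows that w.h.p. these averages are within $o(1)$ of their means in all blocks at once.

**(F2)** W.h.p., in all blocks, the row and column means of $W$ are $o(\sqrt p)$, and those of $(|W_{ij}|)$ are at most $2(\sqrt p+b)$.

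To see (F2), note that a row mean of $W$ has the law of $m^{-1/2}W_{11}$, so the tail bound of Appendix B.3 applies. A row mean of $(|W_{ij}|)$ is $2\|\xi_i\|$ times an average of $m$ independent copies of $|g|$. That average exceeds $1$ with probability exponentially small in $m$, and $\mathbb P(\|\xi_i\|>\sqrt p+b)\le m^{-4}$. Columns are treated in the same way.

**Lemma C.1.** *We have $2\sqrt p\le\kappa_p\le5\sqrt p$, and $\kappa_p/\sqrt p\to2$ as $p\to\infty$. In the setting of Theorem 3.2, $2\sqrt2\varphi_*/\kappa_p\to1$ in probability.*

*Proof.* Let $w(\xi,\zeta)=-2\xi^\top\zeta$, viewed as a single class under the Gaussian measure. Then $w^\circ=w$ and $\kappa_p=2\sqrt2\varphi(w)$. We have $\|w\|_2=2\sqrt p$ and $\|w\|_4=2(3p(p+2))^{1/4}$, so Lemma A.1 gives the two bounds. For the convergence, passing to subsequences leaves two cases.

*Case $p\to\infty$.* Fix $\eta>0$ and put $\rho=(1+\eta)\sqrt{8p}$. Two rows of $w$ are at distance $2\|\xi-\xi'\|$, which exceeds $\rho$ with probability $o(1)$. Also $\|w\|_8=O(\sqrt p)$. Lemma A.1(b) gives $\kappa_p\le(2+2\eta+o(1))\sqrt p$, and so $\kappa_p/\sqrt p\to2$.

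For the samples, consider

$$Q_\alpha=\frac1{m^2}\sum_{i,i'}\Big(\frac{|W^\alpha_{i\cdot}-W^\alpha_{i'\cdot}|^2}{8p}-1\Big)^2.$$

This is an average of the kind in (F1), and its mean is $2/p+O(1/m)$. So $\max_\alpha Q_\alpha\to0$ in probability, and likewise for columns. Hence Lemma A.1(b) applies to every $W^\alpha$ with $\vartheta=o(1)$.

By (F1) and (F2), w.h.p. $\|W^\alpha\|_8=O(\sqrt p)$ and $\|(W^\alpha)^\circ\|_2=(2+o(1))\sqrt p$, uniformly in $\alpha$. Thus $2\sqrt2\varphi_*/\sqrt p$ lies between $2-o(1)$ and $2+2\eta+o(1)$, and $\eta$ is arbitrary.

*Case $p$ fixed.* Fix $\eta>0$. Choose a finite partition of $\mathbb R^p$ into cells of positive measure, and a function $\tilde w$ constant on products of cells, with $\|w-\tilde w\|_4\le\eta$. Put $\tilde W_{ij}=\tilde w(\xi_i,\zeta_j)$. By (F1), w.h.p. $\|W^\alpha-\tilde W^\alpha\|_4\le2\eta$ for all $\alpha$. By Lemma A.1(a), it suffices to show that $\varphi(\tilde W^\alpha)\to\varphi(\tilde w)$ uniformly in $\alpha$.

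Averaging a test function $H$ over products of cells preserves $\langle\tilde w^\circ,H\rangle$ and, by Jensen's inequality, does not increase $\Omega(H)$. So $\varphi(\tilde w)$ is the maximum of $\langle\tilde w^\circ,H\rangle/\Omega(H)$ over the unit sphere of a fixed finite-dimensional space, namely the step functions modulo constants.

This ratio is jointly continuous in $H$ and in the row and column cell masses, as long as those masses are positive. Its maximum is therefore continuous in the masses. The same formula with empirical masses gives $\varphi(\tilde W^\alpha)$, and the empirical masses converge uniformly in $\alpha$ by (F1). ∎

### C.1 Recovery

Put $\eta=\varepsilon/10$. On a cycle of length two,

$$\tfrac12(a_{\alpha\beta}+a_{\beta\alpha})=(\theta^s_\alpha-\theta^s_\beta)^\top(\theta^t_\alpha-\theta^t_\beta)\le\ell_{\alpha\beta}^2.$$

The hypothesis therefore forces $\ell_{\min}>b\to\infty$. We construct two corrections, both zero on the diagonal blocks.

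*Correction of $r+r'$.* In block $(\alpha,\beta)$, write $\ell=\ell_{\alpha\beta}$ and set

$$I=\{i\in S_\alpha:r_{i\beta}<-\eta b\ell\},\qquad J=\{j\in T_\beta:r'_{\alpha j}<-\eta b\ell\},\qquad A=2b\ell\,\mathbf 1_I\mathbf 1_J^\top.$$

For $x>0$ we have $\mathbb P(r_{i\beta}<-xb\ell)\le m^{-x^2}$, and the same holds for $r'$. Since $K=m^{o(1)}$, a union bound and Markov's inequality show that w.h.p., in every block,

$$r_{i\beta},\,r'_{\alpha j}\ge-(1+\eta)b\ell\ \text{ for all }i,j,\qquad \#I,\ \#J\le m^{1-\eta^2/2}.$$

Treating $I\times J$ and its complement separately gives $r_{i\beta}+r'_{\alpha j}+A_{ij}\ge-(1+2\eta)b\ell$. Centering lowers an entry of $A$ by at most $4b\ell m^{-\eta^2/2}$. Moreover,

$$K\|A\|_4\le2K^{3/2}b\,\ell_{\max}m^{-\eta^2/4}=o(b\ell_{\min}).$$

*Correction of $W$.* Off the diagonal blocks, let $B_{ij}=(|W_{ij}|-u\sqrt p)_+$. The variables $W_{ij}/\sqrt p$ are subexponential uniformly in $p$. Taking $u=c_2\log(K/\varepsilon)$ with a large universal $c_2$ therefore gives $\mathbb E\|B\|_4^4\le\frac12\eta^4p^2$. By the variance bound in (F1), $\|B\|_4^4$ has standard deviation $O(K^2p^2/\sqrt m)$. So w.h.p. $\|B\|_4\le\eta\sqrt p$.

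We have $W_{ij}+B_{ij}\ge-u\sqrt p$ and $0\le B_{ij}\le|W_{ij}|$. Hence (F2) gives

$$W_{ij}+B^\circ_{ij}+e_{ij}\ge-u\sqrt p-10(\sqrt p+b).$$

*Combining the bounds.* Use (B.1) and $b=o(b\ell_{\min})$. W.h.p., every off-diagonal entry of $M+(A+B)^\circ$ is at least

$$a_{\alpha\beta}-(1+3\eta)b\ell_{\alpha\beta}-(u+10)\sqrt p.$$

For $c$ large, the hypothesis then yields

$$\delta_-(A+B)\ge(1+\varepsilon)\kappa_pK+7\eta b\ell_{\min}.$$

On the other hand, Lemmas A.1(a) and C.1 give, w.h.p.,

$$2\sqrt2K\big(\varphi_*+\varphi(A+B)\big)\le(1+2\eta)\kappa_pK+o(b\ell_{\min}).$$

Theorem 3.4 applies with $2\sqrt2K\tau=(1+\varepsilon)\kappa_pK+\eta b\ell_{\min}$.

### C.2 Failure

In each off-diagonal block, at least one of the families $(r_{i\beta})_i$ and $(r'_{\alpha j})_j$ consists of $m$ independent $N(0,4\ell_{\alpha\beta}^2)$ variables. For large $m$, its minimum is at most $-(1-\varepsilon/2)b\ell_{\alpha\beta}$, except with probability at most $\exp(-m^{\varepsilon/2})$. W.h.p., the mean of the other family is $o(\ell_{\alpha\beta})$ in all blocks.

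Take the mean of (B.1) along the row or column attaining that minimum, and use (F2). W.h.p.,

$$\delta_+\le\Gamma((1-\varepsilon)b)+o(\sqrt p)\le(1-\varepsilon+o(1))\kappa_p(K-1).$$

If $X^\star$ were a minimizer for some $\lambda$, Theorem 3.4 and Lemma C.1 would give

$$\delta_+\ge2\sqrt2(K-1)\varphi_*\ge(1-o(1))\kappa_p(K-1).$$

These bounds contradict each other. ∎

### C.3 Proof of Corollary 3.3

Here $a_{\alpha\beta}=\ell_{\alpha\beta}^2+2v^\top(\theta^s_\beta-\theta^s_\alpha)$. The last term cancels on cycles and $\ell$ is symmetric, so

$$\Gamma(x)=\min_{\alpha\ne\beta}\ell_{\alpha\beta}(\ell_{\alpha\beta}-x).$$

The number $\ell_*$ solves $\ell_*(\ell_*-b)=\kappa_pK$. It satisfies $\ell_*^2\ge\max\{8\log m,\,2K\sqrt p\}$, so $\sqrt p\log(2K/\varepsilon)=o(\ell_*^2)$ in either regime of the corollary.

If $\ell_{\min}\ge(1+\varepsilon)\ell_*$, then

$$\Gamma\big((1+\tfrac\varepsilon2)b\big)\ge(1+\tfrac\varepsilon2)\kappa_pK+\tfrac\varepsilon2\ell_*^2.$$

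If $\ell_{\min}\le(1-\varepsilon)\ell_*$, then

$$\Gamma\big((1-\tfrac\varepsilon2)b\big)\le\max\big\{0,\ (1-\tfrac\varepsilon2)\kappa_pK-\tfrac\varepsilon2(1-\varepsilon)\ell_*^2\big\}.$$

In both cases, Theorem 3.2 applies with $\varepsilon/2$ for large $m$. ∎

## D Extensions of Theorem 3.1

### D.1 Unequal Classes and Kernels

**Theorem D.1.** *In the ball model, allow the class sizes to be arbitrary in $[m_-,m_+]$. Let $S_\alpha$ and $T_\alpha$ each carry an arbitrary mass $\mu_\alpha>0$, spread uniformly. Weight the terms of the penalty by coefficients that are at least $1$ within classes and lie in $[0,\chi]$ across classes. If*

$$D-d>\Big(4+2\chi K\frac{m_+}{m_-}\Big)\omega,$$

*then for $\lambda$ slightly above $\lambda_0=\omega/(2\sqrt{m_-})$, the unique minimizer is the block-diagonal plan $X^\star$ that is constant on each block.*

*Proof.* Let $H=X-X^\star$ for a feasible $X$. Let $L'$ be its mass off the diagonal blocks, and let $\Omega'$ be the sum of its Euclidean row and column distances over ordered pairs within classes.

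On a diagonal block of size $k\times l$, the argument of Appendix B.1 bounds $\sum_{i,j}G^\alpha_{ij}H_{ij}$ by $\omega\sqrt l/k$ times the row part of that block's penalty. It also bounds it by $\omega\sqrt k/l$ times the column part. Since $k/\sqrt l+l/\sqrt k\ge2(kl)^{1/4}\ge2\sqrt{m_-}$, we obtain

$$\sum_{i,j}C_{ij}H_{ij}\ge(D-d-4\omega)L'-\lambda_0\Omega'.$$

For $i\in S_\alpha$ and $\beta\ne\alpha$, put $L_{i\beta}=\sum_{j\in T_\beta}H_{ij}$ and $L_i=\sum_{\beta\ne\alpha}L_{i\beta}$. For $i'\in S_\beta$, the unit vector along $X^\star_{i\cdot}-X^\star_{i'\cdot}$ is $u\mathbf 1_{T_\alpha}-u'\mathbf 1_{T_\beta}$ with $0\le u,u'\le m_-^{-1/2}$. By convexity, the distance between these two rows decreases by at most

$$(L_i+L_{i\beta}+L_{i'}+L_{i'\alpha})/\sqrt{m_-}.$$

Summing over rows and columns, the penalty across classes decreases by at most $4\chi Km_+L'/\sqrt{m_-}$. The objective therefore increases by at least

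$$(\lambda-\lambda_0)\Omega'+\big(D-d-4\omega-4\lambda\chi Km_+/\sqrt{m_-}\big)L'.$$

Both coefficients are positive for $\lambda$ slightly above $\lambda_0$, and $\Omega'=L'=0$ forces $H=0$. ∎

### D.2 The Nuclear-Norm Penalty

**Theorem D.2.** *In the setting of Section 2, replace the penalty in (2.1) by $\lambda\|X\|_*$. For any cost matrix, $X^\star$ is the unique minimizer if*

$$\max_\alpha\|(C^\alpha)^\circ\|_{\mathrm{op}}<\lambda<m\,\delta_-(0).$$

*In the ball model, such a $\lambda$ exists for every $K$ as soon as $D-d>7\omega$.*

Under the equidistance assumption of Maunu (2025), the left side is zero and $\delta_-(0)$ is at least the excess cost $\Delta_{\min}$ defined there. Theorem D.2 therefore contains that coupling recovery theorem for $\lambda>0$.

*Proof.* Let $\nu$ denote the left side. We have $P^\star=m(I-\Pi)$, and $\|I-\Pi+Z^\circ\|_{\mathrm{op}}\le1$ whenever $\|Z\|_{\mathrm{op}}\le1$. Duality of the two norms gives, for $H\in\mathcal H$,

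$$\|P^\star+H\|_*-\|P^\star\|_*\ge\|H^\circ\|_*-mL(H).$$

Splitting $M$ into diagonal and off-diagonal blocks as in Appendix A.1 gives

$$\sum_{i,j}C_{ij}H_{ij}\ge-\nu\|H^\circ\|_*+m^2\delta_-(0)L(H).$$

So the objective, multiplied by $nm$, increases by at least

$$(\lambda-\nu)\|H^\circ\|_*+m\big(m\delta_-(0)-\lambda\big)L(H).$$

If $L(H)=0$ then $H=H^\circ$, so this is positive for every $H\ne0$.

In the ball model, for a Euclidean unit vector $x$, the entries of $C^\alpha x$ lie in an interval of length $2\omega\sqrt m$. Hence $\|\Pi C^\alpha x\|\le m\omega$, and $\nu\le m\omega$. Off the diagonal blocks, we have $C_{ij}\ge D-2\omega$, $\bar C_{i\alpha}\le d+2\omega$ and $\bar C_{\beta j}-\bar C_{\beta\beta}\le2\omega$. Thus $\delta_-(0)\ge D-d-6\omega>\omega$. ∎
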